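# Linear convergence implies weak-strong-convexity in a conformal metric: an exact criterion and the optimal distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis conjectured that a problem which is solvable with linear convergence has a convexity-like property in some Riemannian metric. We settle this for objectives with Lipschitz gradient and a unique minimizer, and for all algorithms whose steps are bounded by the gradients they have seen. The conjecture holds with weak-strong-convexity exactly when a local invariant of the minimizer is positive. This is automatic for twice differentiable objectives, but can fail otherwise. For twice differentiable objectives with condition number $\kappa$, a conformal metric of distortion $O(\sqrt\kappa)$ suffices, and this order is optimal. Geodesic convexity, in contrast, can require distortion $e^{\Omega(\sqrt\kappa)}$.

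*Keywords:* Linear convergence; Riemannian optimization; Weak-strong-convexity; Conformal metrics; Polyak–Łojasiewicz inequality.

## 1. Introduction

A nonconvex problem can become convex after a change of Riemannian metric, and can then be treated with geodesically convex optimization [Zhang and Sra (2016)]. Much less than convexity is needed for a linear rate. Weak-strong-convexity, which only compares each point with the minimizer, already makes gradient descent contract the distance to it [Necoara et al. (2019); Bu and Mesbahi (2020)]. Alimisis (2024) conjectured a converse, which we paraphrase as follows:

> Whenever some iterative method minimizes $f$ at a linear rate, there is a Riemannian metric in which $f$ has a property resembling convexity, presumably weak-strong-convexity.

Theorems 5 and 11 of that paper prove this when the method is (Riemannian) gradient descent with a constant step size, and *every* step contracts the distance to the minimizer. They assume an upper bound on the curvature. In positive curvature they also restrict the step size and the radius of the domain.

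Two other lines of work are close to ours. First, the Polyak–Łojasiewicz (PŁ) inequality and related error bounds are both sufficient and necessary for linear rates of gradient descent [Polyak (1963); Karimi et al. (2016); Zhang (2020); Abbaszadehpeivasti et al. (2023)]. Together with a global alignment condition, the PŁ inequality gives weak-strong-convexity in the original metric [Hermant (2026), Lemma 4.3]. Second, Boumal et al. (2026, Theorem 1.10) proved that a $C^\infty$ PŁ function on a complete contractible manifold is geodesically convex in some complete metric. See also Sontag (2026) and the earlier work of Grüne et al. (1999). That theorem does not compare the new metric with the original one, and such a comparison is needed to carry a convergence guarantee from one to the other.

Our contributions are the following. Here $\kappa$ is the ratio of the smoothness constant to the PŁ constant.

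1. We characterize the objectives that are weak-strongly-convex in a metric equivalent to the given one (Theorem 9). The algorithm may use momentum, preconditioning or randomness, and its error need not decrease at each step. No curvature bound is needed. For twice differentiable objectives, the new metric is conformal, has distortion $O(\sqrt\kappa)$, and makes Riemannian gradient descent contract by $1-\Omega(1/\kappa)$ at each step.
2. The same holds for $C^\infty$ objectives with non-isolated minimizers, without a contractibility assumption (Theorem 10).
3. The conjecture is false if the gradient is only assumed Lipschitz, which is the regularity in which it was posed (Theorem 12).
4. Distortion of order $\sqrt\kappa$ is necessary, even among non-conformal metrics (Theorem 13). Geodesic convexity, and even quasi-convexity, can require distortion $e^{\Omega(\sqrt\kappa)}$ in $\mathbb R^4$ (Theorem 14). Hence the theorem of Boumal et al. has no version with polynomial distortion.

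## 2. Main notions and background

Let $(M,g)$ be a connected Riemannian manifold. Metrics are $C^\infty$ unless we say otherwise. The objective $f:M\to\mathbb R$ is $C^1$, nonconstant, and has a nonempty set $S$ of global minimizers. We normalize $\min f=0$, write $\nabla f$ for the Riemannian gradient, and put $r(x):=\operatorname{dist}(x,S)$.

**Definition 1.** The function $f$ is *$\gamma$-smooth* if $\|\nabla f(x)-\Gamma\nabla f(y)\|\le\gamma\,\mathrm{length}(\sigma)$ for every curve $\sigma$ from $y$ to $x$, where $\Gamma$ is parallel transport along $\sigma$.

Equivalently, $\nabla f$ is locally Lipschitz and $\|\operatorname{Hess}f\|\le\gamma$ almost everywhere.

*Standing assumption:* $f$ is $\gamma$-smooth, and each set $\{f\le f(x)\}$ is complete.

The second condition holds if $M$ is complete. It also holds if $M$ is a component of an open sublevel set in a complete manifold.

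**Definition 2.** The function $f$ is *weak-strongly-convex* with parameters $a,\mu>0$ if every $x\in M$ is joined to $S$ by a shortest geodesic, and every such geodesic satisfies
$$
f(x)\le\frac1a\langle\nabla f(x),-\log_x(x^*)\rangle-\frac\mu2\,r(x)^2. \tag{1}
$$
Here $x^*$ is its endpoint, and $\log_x(x^*)$ is its initial velocity when it is parametrized by $[0,1]$.

For a unique minimizer, (1) is the inequality used by Alimisis (2024). That paper works on domains in which any two points are joined by a unique geodesic. We do not require this, since only geodesics to $S$ appear in (1).

**Definition 3.** The problem $\min f$ is *solvable with linear convergence* if there are constants $C_0>0$, $q\in(0,1)$ and $B_0,B_1,\ldots\ge0$ with the following property. From every $x_0\in M$ starts a possibly random sequence such that, for all $k$,
$$
\operatorname{dist}(x_{k+1},x_k)\le B_k\max_{j\le k}\|\nabla f(x_j)\|\quad\text{almost surely},\qquad \mathbb E\,e(x_k)\le C_0q^ke(x_0). \tag{2}
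$$
The error measure $e$ is either $r$ or $f$.

The step bound covers gradient descent with bounded step sizes and bounded variable preconditioners, and randomized coordinate descent. It also covers the heavy ball and Nesterov methods started at rest, with $x_k$ the points where gradients are evaluated.

**Remark 1.** Some restriction on the steps is unavoidable. Newton's method converges linearly on $x^4$. This function is not weak-strongly-convex in any metric, because integrating (1) along a shortest geodesic gives $f\ge a\mu r^2/4$.

**Definition 4.** The *distortion* of a metric $g'$ with respect to $g$ is the supremum of $\|v\|_{g'}/\|v\|_g$ over all nonzero tangent vectors, divided by the infimum of the same ratio.

The *PŁ constant* and the *condition number* of $f$ are
$$
m:=\inf_{x\notin S}\frac{\|\nabla f(x)\|^2}{2f(x)},\qquad \kappa:=\frac\gamma m .
$$

**Proposition 5.** We have
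$$
\|\nabla f\|\le\gamma r,\qquad f\le\frac\gamma2r^2,\qquad\|\nabla f\|^2\le2\gamma f,\qquad f\ge\frac m2r^2, \tag{3}
$$
and $\exp_x(-\eta\nabla f(x))$ is defined for $0\le\eta\le1/\gamma$. The problem is solvable with linear convergence if and only if $m>0$.

The inequalities are standard, and the last claim is a routine extension of the results on gradient descent cited above. Appendix B contains a proof.

## 3. Main result

Suppose that $m>0$ and $S=\{x^*\}$. The criterion involves the number
$$
\beta(f):=\liminf_{x\to x^*}\frac{\langle\nabla f(x),-\log_x(x^*)\rangle}{2f(x)} .
$$

**Lemma 6.** The number $\beta(f)$ does not depend on the metric, and $\beta(f)\le1$. If $\nabla f$ has a one-sided directional derivative at $x^*$ in every direction, then $\beta(f)=1$. In particular, $\beta(f)=1$ if $f$ is twice differentiable at $x^*$, or is semialgebraic.

*Proof.* Work in a chart centered at $x^*$. For any metric, $-\log_x(x^*)=x+O(|x|^2)$. By (3), $df(x)=O(|x|)$ and $f(x)$ is comparable to $|x|^2$. Hence
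$$
\beta(f)=\liminf_{x\to0}\frac{df(x)[x]}{2f(x)},
$$
which involves no metric. If $\beta(f)>b>1$, integration along rays gives $f(x)=O(|x|^{2b})$, contradicting (3).

Suppose that $df(tv)[v]/t\to Q(v)$ as $t\downarrow0$, for each unit vector $v$. These functions of $v$ are uniformly Lipschitz, so the convergence is uniform. Then both $df(tv)[tv]$ and $2f(tv)$ equal $t^2(Q(v)+o(1))$. By (3), $\inf Q>0$, so $\beta(f)=1$. In the semialgebraic case the limits exist because a bounded semialgebraic function of $t$ has a one-sided limit. ∎

The next lemma is a sharper form of the argument in a fixed metric.

**Lemma 7.** Let $\tilde x=\exp_x(-\eta\nabla f(x))$ satisfy $r(\tilde x)^2\le(1-c)r(x)^2$, where $\eta>0$ and $0<c\le1$. Suppose that $r$ is differentiable at $x$ and convex along the geodesic of this step. Then, with $q=\sqrt{1-c}$,
$$
\eta\,\langle\nabla f(x),-\log_x(x^*)\rangle\ge(1-q)\,r(x)^2. \tag{4}
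$$

*Proof.* Convexity gives $q\,r(x)\ge r(\tilde x)\ge r(x)-\eta\langle\nabla f(x),\nabla r(x)\rangle$. Multiply by $r(x)$ and use $r\nabla r=-\log_x(x^*)$. ∎

**Remark 2.** In Euclidean space $r$ is convex. Then (4) and $f\le\gamma r^2/2$ give (1) for all $a,\mu$ with $a(\gamma+\mu)\eta\le2(1-q)$. This range contains the parameters of Alimisis (2024, Theorem 5), because $4\sqrt c+3q\le5$. It also contains
$$
a=\frac{(1-q)^2}{\gamma\eta},\qquad\mu=\gamma\,\frac{1+q}{1-q}.
$$
These give $a\mu\eta=c$, the value asked for in Remark 3 of that paper.

Our metric comes from the classical device behind the Jacobi and Agmon metrics [Agmon (1982)]. If $g$ is multiplied by $\|\nabla F\|^2/(2F)$, then $\sqrt{2F}$ has unit gradient and becomes a distance function. We cannot take $F=f$. The factor would in general be only locally Lipschitz away from $S$, and it is discontinuous at $S$ even for most quadratics. The following proposition provides a substitute for $f$ at almost no cost in the constants. We allow a submanifold of minimizers, for use in Section 4.

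**Proposition 8.** Let $m>0$ and let $S$ be a $C^\infty$ embedded submanifold, for example a point. Let $0<a<b\le1$, and assume that
$$
\langle\nabla f,r\nabla r\rangle\ge2bf\quad\text{in a neighborhood of }S. \tag{5}
$$
Then there are a $C^\infty$ function $F$, equal near $S$ to a positive constant times $r^2$, and a function $\Lambda:M\to[m,\gamma]$, such that the following hold on $M\setminus S$, with $\lambda^2:=\|\nabla F\|^2/(2F)$:

- **(A)** $0<F\le f$ and $\lambda^2\ge a^2m$;
- **(B)** $\langle\nabla f,\nabla F\rangle\ge2a\lambda^2f$;
- **(C)** $\gamma\langle\nabla f,\nabla F\rangle\ge a\Lambda\|\nabla f\|^2$;
- **(D)** $\lambda(y)^2\le\Lambda(x)$ and $\|\operatorname{Hess}F(y)\|\le\Lambda(x)$ whenever $\operatorname{dist}(x,y)\le r(x)/3$.

*Proof.* Let $\varepsilon\in(0,1)$ be small. The constants in $O(\cdot)$ depend only on $m,\gamma,a,b$.

*Step 1: a slow cutoff.* Near $S$ the function $r^2/2$ is smooth, and on $S$ its Hessian is the projection onto the normal space. Choose an open set $U\supset S$ on which $r^2$ is smooth, (5) holds, and $\|\operatorname{Hess}(r^2/2)\|\le1+\varepsilon$.

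Choose a smooth $s:M\to(0,1]$ with $\|\nabla s\|\le1$, $\|\operatorname{Hess}s\|\le1$, and $s<r$ outside $U$. One can take $s=\sum_ic_i\psi_i$, for a locally finite partition of unity $(\psi_i)$ with compact supports and sufficiently small $c_i>0$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\chi=\chi_0(\varepsilon\log(r/s))$, extended by $0$ on $S$. Then $\chi$ is smooth, vanishes near $S$, and equals $1$ near $M\setminus U$. Where $0<r\le s$, the gradient and Hessian of $\log(r/s)$ are $O(1/r)$ and $O(1/r^2)$. Therefore
$$
r\|\nabla\chi\|+r^2\|\operatorname{Hess}\chi\|=O(\varepsilon). \tag{6}
$$

*Step 2: the main inequalities.* Let $h=mr^2/2$, so that $h\le f$. Define
$$
G=\chi f+(1-\chi)h,\qquad X=\chi\nabla f+(1-\chi)\nabla h,\qquad\Lambda=\chi\gamma+(1-\chi)m,
$$
and, outside $S$,
$$
\nu^2=\frac{\|X\|^2}{2G},\qquad\Sigma=\chi\frac{\|\nabla f\|^2}{2f}+(1-\chi)m .
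$$
In $U$ we have $\|\nabla h\|^2=2mh$, so the Cauchy–Schwarz inequality gives $\|X\|^2\le2G\Sigma$. By (3), $\Sigma\le\Lambda$.

Outside $U$ we have $\nu^2\ge m$ by the definition of $m$. In $U$, (5) gives
$$
r\|X\|\ge\langle X,r\nabla r\rangle\ge2b\chi f+2(1-\chi)h\ge2bG,
$$
so $\nu^2\ge2b^2G/r^2\ge b^2m$. Thus
$$
h\le G\le f,\qquad b^2m\le\nu^2\le\Sigma\le\Lambda. \tag{7}
$$
Using (5) again,
$$
\langle\nabla f,X\rangle\ge\chi\|\nabla f\|^2+2b(1-\chi)mf\ge2bf\,\Sigma .
$$
We have $\Sigma\ge\nu^2$, and $2\gamma f\,\Sigma\ge\Lambda\|\nabla f\|^2$ by (3). Hence
$$
\langle\nabla f,X\rangle\ge2b\nu^2f,\qquad\gamma\langle\nabla f,X\rangle\ge b\Lambda\|\nabla f\|^2. \tag{8}
$$

*Step 3: smoothing.* Differentiate $G=h+\chi(f-h)$ and use (3) and (6). This gives $\nabla G=X+O(\varepsilon r)$, and $\|\operatorname{Hess}G\|\le\Lambda+O(\varepsilon)$ almost everywhere. Let $\tilde G$ be the smooth approximation of $G$ from Lemma 15 in Appendix A. Put $F=\theta\tilde G$, where $\theta=(1+a/b)/2$. Then $F=\theta h$ near $S$, and
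$$
F=\theta G+O(\varepsilon r^2),\qquad\nabla F=\theta X+O(\varepsilon r),\qquad\|\operatorname{Hess}F\|\le\theta\Lambda+O(\varepsilon).
$$
By (3) and (7), $f$ and $G$ are uniformly comparable to $r^2$, while $\|\nabla f\|$ and $\|X\|$ are uniformly comparable to $r$. So $\lambda^2=\theta\nu^2+O(\varepsilon)$. Now (7) and (8) become
$$
(\theta-O(\varepsilon))h\le F\le(\theta+O(\varepsilon))f,\qquad\theta b^2m-O(\varepsilon)\le\lambda^2\le\theta\Lambda+O(\varepsilon),
$$
$$
\langle\nabla f,\nabla F\rangle\ge2(b-O(\varepsilon))\lambda^2f,\qquad\gamma\langle\nabla f,\nabla F\rangle\ge(\theta b-O(\varepsilon))\Lambda\|\nabla f\|^2 .
$$
Since $\theta<1$ and $\theta b>a$, properties (A), (B) and (C) hold for small $\varepsilon$.

If $\operatorname{dist}(x,y)\le r(x)/3$, join $x$ to $y$ by a curve of length at most $r(x)/2$. On it $r\ge r(x)/2$, so (6) gives $\Lambda(y)=\Lambda(x)+O(\varepsilon)$. For small $\varepsilon$ we then have $\theta\Lambda(y)+O(\varepsilon)\le\Lambda(x)$, which proves (D). ∎

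We can now state the main result. Hats denote objects that belong to the metric $\hat g$.

> **Theorem 9.** Let $f$ have a unique global minimizer $x^*$. The following are equivalent.
>
> (i) The problem is solvable with linear convergence, and $\beta(f)>0$.
>
> (ii) The function $f$ is weak-strongly-convex in a metric of finite distortion.
>
> (iii) In a metric of finite distortion, Riemannian gradient descent with some constant step size contracts the distance to $x^*$ by a fixed factor, from every point.
>
> If they hold, then for every $a\in(0,\beta(f))$ there is a $C^\infty$ metric $\hat g=\lambda^2g$ with these properties:
>
> 1. $a^2m\le\lambda^2\le\gamma$. In particular, the distortion is at most $\sqrt\kappa/a$.
> 2. Every point has a unique shortest $\hat g$-geodesic to $x^*$, and $f$ is weak-strongly-convex in $\hat g$ with parameters $a$ and $\mu=1$.
> 3. The function $f$ is $\hat\gamma$-smooth in $\hat g$, with $\hat\gamma=3\kappa/a^3$.
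> 4. For every $x\in M$ and $0<\eta\le1/\hat\gamma$, the point $\tilde x=\widehat{\exp}_x(-\eta\hat\nabla f(x))$ satisfies
> $$\widehat{\operatorname{dist}}{}^2(\tilde x,x^*)\le(1-a\mu\eta)\,\widehat{\operatorname{dist}}{}^2(x,x^*).$$

*Proof.* Assume (i). Then $m>0$ by Proposition 5, and (5) holds for any $b\in(a,\beta(f))$. Take $F,\lambda,\Lambda$ from Proposition 8. Near $S$ the function $\lambda$ is constant, so it extends smoothly and $\hat g=\lambda^2g$ is a $C^\infty$ metric on $M$. Property 1 follows from (A) and (D). In particular, the sublevel sets of $f$ are complete for $\hat g$.

*Property 2.* The function $u=\sqrt{2F}$ vanishes on $S$ and has unit $\hat g$-gradient elsewhere. So every curve from $x$ to $S$ has $\hat g$-length at least $u(x)$. Equality forces it to follow the flow of $-\hat\nabla u$.

Along this flow $u$ decreases at unit rate, and $f$ decreases by (B). The maximal trajectory from $x$ in $M\setminus S$ thus has finite length and stays in a complete set, so it has a limit. By maximality the limit lies in $S$, and the length is $u(x)$. This trajectory is therefore the unique shortest curve from $x$ to $S$, and
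$$
\tfrac12\widehat{\operatorname{dist}}{}^2(x,S)=F(x),\qquad-\widehat{\log}_x(x^*)=\hat\nabla F(x)=\lambda^{-2}\nabla F(x). \tag{9}
$$
By (B) and (A),
$$
p(x):=\hat g\big(\hat\nabla f(x),-\widehat{\log}_x(x^*)\big)=\frac{\langle\nabla f,\nabla F\rangle}{\lambda^2}\ge2af\ge a(f+F). \tag{10}
$$
This is (1) with $\mu=1$.

*Property 3.* Let $\varphi=\log\lambda$. Near $S$ we have $\nabla\varphi=0$. Outside $S$,
$$
\nabla\varphi=\frac{\operatorname{Hess}F[\nabla F]}{\|\nabla F\|^2}-\frac{\nabla F}{2F},\qquad\text{so}\qquad\|\nabla\varphi\|\le\frac{\|\operatorname{Hess}F\|+\lambda^2}{\|\nabla F\|}. \tag{11}
$$
Property (C) implies $\Lambda\|\nabla f\|\le(\gamma/a)\|\nabla F\|$. With (D), this gives $\|\nabla\varphi\|\,\|\nabla f\|\le2\gamma/a$. The conformal estimate (A.1) of Appendix A now yields, almost everywhere,
$$
\|\widehat{\operatorname{Hess}}f\|_{\hat g}\le\frac{\gamma+2\gamma/a}{a^2m}\le\hat\gamma .
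$$

*Property 4.* Let $x\notin S$. The step is defined, by Proposition 5 applied in $\hat g$. Its geodesic has $\hat g$-length $\eta\|\nabla f(x)\|/\lambda(x)$, so its $g$-length is at most
$$
\frac{\eta\|\nabla f(x)\|}{a^2m}\le\frac{\gamma\,r(x)}{\hat\gamma a^2m}\le\frac{r(x)}3 .
$$
Hence (D), (11) and (A.1) give $\|\widehat{\operatorname{Hess}}F\|_{\hat g}\le3\Lambda(x)/(a^2m)$ along the whole step. Taylor's formula and (C) give
$$
F(\tilde x)\le F(x)-\eta p(x)+\frac{\eta^2}2\cdot\frac{3\Lambda(x)}{a^2m}\cdot\frac{\|\nabla f(x)\|^2}{\lambda(x)^2}\le F(x)-\eta\Big(1-\frac{\eta\hat\gamma}2\Big)p(x).
$$
Since $\eta\hat\gamma\le1$ and $p\ge2aF$, we obtain $F(\tilde x)\le(1-a\eta)F(x)$. By (9) this is property 4. Thus (i) implies (ii) and (iii).

*(ii) implies (i).* Let $g'$ be the metric in (ii). Apply the Cauchy–Schwarz inequality in (1) and maximize the right side over the distance. This gives $f\le\|\nabla'f\|_{g'}^2/(2a^2\mu)$. The distortion is finite, so $m>0$ and Proposition 5 applies. Computing $\beta(f)$ in $g'$, as Lemma 6 allows, gives $\beta(f)\ge a/2$.

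*(iii) implies (i).* The distortion is finite, so the iterates in (iii) satisfy (2) in the metric $g$. In any metric, the distance to $x^*$ is convex on a small ball around $x^*$. Steps that start close enough to $x^*$ stay in this ball. So (4) holds near $x^*$ in the metric of (iii). Since $f=O(r^2)$, Lemma 6 gives $\beta(f)>0$. ∎

**Remark 3.** If $f$ is twice differentiable at $x^*$, or semialgebraic, the condition on $\beta(f)$ disappears and $a$ can be arbitrarily close to $1$. The contraction factor in property 4 then approaches $1-1/(3\kappa)$. For comparison, the classical PŁ rate for function values in the original metric is $1-1/\kappa$. No curvature bound enters, for either $g$ or $\hat g$.

**Remark 4.** The constants are expressed through $m$. For a general algorithm, the lower bound on $m$ in Appendix B can be exponentially small in the number of steps needed to halve the error. If each gradient step contracts $r$ by a factor $q$, then $\eta\|\nabla f\|\ge(1-q)r$, and so $m\ge(1-q)^2/(\gamma\eta^2)$.

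## 4. Extension of Theorem 9 to non-isolated minimizers

We use the following result of Rebjock and Boumal (2023); see also [Boumal et al. (2026), Lemma 2.2]. If a $C^\infty$ function satisfies the PŁ inequality around a minimizer, then near that point its minimizers form a $C^\infty$ embedded submanifold.

> **Theorem 10.** Let $f$ be $C^\infty$, with any nonempty set $S$ of global minimizers. The problem is solvable with linear convergence if and only if $f$ is weak-strongly-convex in a metric of finite distortion. In that case, for every $a\in(0,1)$ there is a $C^\infty$ conformal metric with properties 1–4 of Theorem 9, with $S$ in place of $x^*$.

*Proof.* Weak-strong-convexity in a metric of finite distortion gives $m>0$ as before, and Proposition 5 applies.

Conversely, let $m>0$, so that $S$ is a $C^\infty$ embedded submanifold. For $x$ near $S$, write $x=\exp_z(v)$, where $z$ is the nearest point of $S$ and $\|v\|=r(x)$. The function $\phi(t)=f(\exp_z(tv))$ satisfies $\phi(0)=\phi'(0)=0$. Also $\phi'''=O(r(x)^3)$ on $[0,1]$, locally uniformly in $z$. Hence
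$$
\langle\nabla f,r\nabla r\rangle-2f=\phi'(1)-2\phi(1)=O(r^3).
$$
Since $f\ge mr^2/2$, condition (5) holds for every $b<1$, and Proposition 8 applies. The proofs of properties 1–4 did not use that $S$ is a point. ∎

## 5. Optimality of Theorem 9

In this section $g$ is Euclidean. We say that $f$ has *star-shaped sublevel sets* in a metric if every $x$ is joined to $x^*$ by a shortest curve that stays in $\{f\le f(x)\}$.

Weak-strong-convexity implies this property, because (1) applies at each point of a shortest geodesic and makes $f$ decrease along it. Convexity, quasi-convexity and star-convexity along shortest geodesics imply it too.

The first two examples come from one family. Let $R(\theta)$ be the rotation of $\mathbb R^2$ by the angle $\theta$, let $J=R(\pi/2)$, and let $A=\operatorname{diag}(1,3)$. For a smooth $\omega:(0,\infty)\to\mathbb R$, put
$$
\Psi(x)=R(\omega(|x|))\,x,\qquad\Psi(0)=0,\qquad f_\omega(x)=\tfrac12|A\Psi(x)|^2 .
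$$

**Lemma 11.** Suppose that $t\omega'(t)$ and $t^2\omega''(t)$ are bounded, $\omega(1)=0$, and $\omega(2)=\pi/2$. Then $f_\omega$ has a Lipschitz gradient, a positive PŁ constant and the unique minimizer $0$. Moreover, $f_\omega(0,2)=2$ and $f_\omega(0,1)=9/2$.

*Proof.* With $t=|x|>0$ and $n=x/t$,
$$
D\Psi(x)=R(\omega(t))\big(I+t\omega'(t)\,Jn\,n^{\top}\big). \tag{12}
$$
This matrix is bounded and has determinant $1$, so its inverse is bounded. Also $|\Psi(x)|=|x|$ and $D^2\Psi(x)=O(1/|x|)$.

It follows that $f_\omega$ is comparable to $|x|^2$, and that $|\nabla f_\omega|=|D\Psi^\top A^2\Psi|$ is comparable to $|x|$. The Hessian is bounded outside $0$ and the gradient is continuous at $0$, so the gradient is Lipschitz. Finally, $\Psi(0,2)=(-2,0)$ and $\Psi(0,1)=(0,1)$. ∎

We first repeat the twist at every scale. Gupta and Wojtowytsch (2024) used logarithmic oscillations in dimension one to compare convexity notions in a fixed metric.

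> **Theorem 12.** There is $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and a unique minimizer, with the following properties. Gradient descent converges linearly. The damped Gauss–Newton method contracts the Euclidean distance to the minimizer by a fixed factor at every step. Yet there is no Riemannian metric, even a merely continuous one, in which $f$ has star-shaped sublevel sets.

*Proof.* Take $f=f_\omega$ with $\omega(t)=k\log t$ and $k=\pi/(2\log2)$. Gradient descent converges linearly because the PŁ constant is positive. By (12), the Gauss–Newton direction is $D\Psi^{-1}\Psi=x-kJx$. With damping $\eta=1/(1+k^2)$, the next iterate is $(1-\eta)x+\eta kJx$. Its squared norm is $(1-\eta)|x|^2$.

Let $g'$ be a continuous metric, with norm $|\cdot|_0$ at the origin. Put $v=(0,2)$ and $Z=\{(z_1,1):f(z_1,1)\le2\}$. The set $Z$ is compact and misses the segment $[0,v]$. By strict convexity of the norm, there is $\delta>0$ with
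$$
|v-z|_0+|z|_0\ge(1+\delta)|v|_0\qquad\text{for all }z\in Z.
$$
Since $\Psi(4x)=-4\Psi(x)$, we have $f(4x)=16f(x)$. For $v_j=4^{-j}v$, the set $\{f\le f(v_j)\}$ is therefore $4^{-j}\{f\le2\}$, which shrinks to the origin.

A curve from $v_j$ to $0$ in this set meets $4^{-j}Z$. As $j\to\infty$, its $g'$-length is thus at least $(1+\delta-o(1))|v_j|_0$. The straight segment has $g'$-length $(1+o(1))|v_j|_0$. So for large $j$, no such curve is shortest. ∎

> **Theorem 13.** There is $c_1>0$ such that, for all large $\kappa$, some $C^\infty$ function on $\mathbb R^2$ with a unique minimizer and condition number at most $\kappa$ has the following property. Every metric in which it has star-shaped sublevel sets has distortion at least $c_1\sqrt\kappa$. This includes every metric in which it is weak-strongly-convex, whatever the parameters.

*Proof.* Fix a smooth $\omega$ equal to $0$ on $(0,1]$ and to $\pi/2$ on $[2,\infty)$. Then $f_\omega$ is $C^\infty$. By Lemma 11 there is $\delta>0$ with $f_\omega(z_1,1)>2$ for $|z_1|\le\delta$.

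For $T\ge1$, let $f(x_1,x_2)=f_\omega(x_1/T,x_2)$. This stretching does not increase the smoothness constant, and it divides the PŁ constant by at most $T^2$. So the condition number is $O(T^2)$.

A curve from $(0,2)$ to $0$ in $\{f\le2\}$ crosses the line $x_2=1$ at a point with $|x_1|>\delta T$. Its Euclidean length is at least $2\delta T$, while the straight segment has length $2$. If such a curve is shortest for some metric, the distortion of that metric is at least $\delta T$. Take $T$ to be a small constant times $\sqrt\kappa$. ∎

Finally, we show that weak-strong-convexity cannot be replaced by convexity. A function is *geodesically quasi-convex* if, on every shortest geodesic segment, it attains its maximum at an endpoint.

The construction uses the solid torus map of Smale (1967) to place a chain of degree two circle maps inside a sublevel set. The same mechanism causes the exponential filling areas of the Baumslag–Solitar group [Gersten (1992)]. The last step of the proof is the retraction argument of Sharafutdinov (1977).

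> **Theorem 14.** There is $c_2>0$ such that, for all large $\kappa$, some $C^\infty$ function on $\mathbb R^4$ with a unique minimizer and condition number at most $\kappa$ has the following property. Every metric in which it is geodesically quasi-convex has distortion at least $e^{c_2\sqrt\kappa}$.

*Proof.* *Step 1: a doubling map.* Let $C\subset\mathbb R^3$ be the unit circle in the horizontal plane. Let $V$ and $V'$ be its closed neighborhoods of radii $1/2$ and $1/4$. The curve
$$
s\mapsto\Big((1+\tfrac18\cos s)\cos2s,\ (1+\tfrac18\cos s)\sin2s,\ \tfrac18\sin s\Big)
$$
lies in the interior of $V'$. It is a $(2,1)$ torus knot, hence unknotted. By the isotopy extension theorem [Hirsch (1976), Chapter 8], a compactly supported smooth isotopy of $\mathbb R^3$ carries $C$ onto it. Precede this by an isotopy that fixes $C$ and squeezes $V$ into a sufficiently thin tube around $C$.

We obtain a smooth family of diffeomorphisms $\Phi_s$, $0\le s\le1$, all equal to the identity for $|y|\ge\rho$, where $\rho\ge2$. They satisfy $\Phi_0=\mathrm{id}$. The map $\Phi:=\Phi_1$ sends $V$ into $V'$ and acts on $H_1(V)=\mathbb Z$ as multiplication by $\pm2$.

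Let $\vartheta$ be the closed angle form around the vertical axis. Then $|\vartheta|\le2$ on $V$, and
$$
\Big|\int_{\Phi^k(C)}\vartheta\Big|=2\pi\cdot2^k. \tag{13}
$$

Fix a smooth $w:\mathbb R^3\to[0,1]$ equal to $1$ on $V'$ and to $0$ outside $V$. Since $\Phi(V)\subset V'$, we have $w\circ\Phi^{-1}\le w$. Fix also a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $\tau=j+s$, with $j\ge0$ an integer and $s\in[0,1]$, define
$$
W(\tau,\cdot)=\big((1-\zeta(s))\,w+\zeta(s)\,w\circ\Phi^{-1}\big)\circ\Phi_{\zeta(s)},\qquad\Xi(\tau,\cdot)=\Phi^j\circ\Phi_{\zeta(s)} .
$$
For $\tau\le0$, put $W(\tau,y)=w(y)$ and $\Xi(\tau,y)=y$.

For $\tau$ near an integer $j\ge0$ we have $W=w$ and $\Xi=\Phi^j$, so both maps are smooth. The function $W$ takes values in $[0,1]$, vanishes for $|y|\ge\rho$, and is periodic for $\tau\ge0$. Its derivatives of each order are therefore bounded. Moreover, for a constant $C_1$,
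$$
\partial_\tau W\le C_1|\nabla_yW|,\qquad\text{and}\qquad W(\tau,y)>0\ \Longrightarrow\ \Xi(\tau,y)\in V. \tag{14}
$$
For the first claim, write $\dot\Phi$ for the derivative of the isotopy in its parameter. Then
$$
\partial_\tau W=\zeta'\,(w\circ\Phi^{-1}-w)\circ\Phi_\zeta+\zeta'\,\big\langle\nabla_yW,(D\Phi_\zeta)^{-1}\dot\Phi_\zeta\big\rangle ,
$$
and the first term is nonpositive. The second claim follows from $W\le w\circ\Phi_{\zeta(s)}$ and $\Phi^j(V)\subset V$.

*Step 2: the objective.* Let $\ell=\rho^2/2+1$. Fix a smooth $P\ge\max\{\ell,|y|^2/2\}$ that equals $\ell$ for $|y|\le\rho$, and equals $|y|^2/2$ for $|y|\ge\rho_1$, for some $\rho_1>\rho$. For an integer $k\ge1$, put $T=2k+4$. On $\mathbb R\times\mathbb R^3$ define
$$
f(t,y)=\frac{t^2}{2T^2}+H(t,y),
$$
$$
H(t,y)=(1-\zeta(t-T))\frac{|y|^2}2+\zeta(t-T)\big(P(y)-W(t-T-2,y)\big).
$$
Since $P-W\ge|y|^2/2$, the origin is the unique minimizer. The Hessian is bounded independently of $k$.

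If $t<T$ or $|y|>\rho_1$, then $H=|y|^2/2$ near $(t,y)$, so $|\nabla f|^2\ge2f/T^2$.

Now let $t\ge T$ and $|y|\le\rho_1$. We claim that $\partial_tH\ge-C_1|\nabla_yH|$. For $t\le T+2$, the term $W$ does not depend on $t$, so $\partial_tH\ge0$. For $t\ge T+2$, we have $\partial_tH=0$ if $|y|\ge\rho$. If $|y|<\rho$, then $H=\ell-W$ and (14) applies. This proves the claim, and so
$$
(1+C_1)|\nabla f|\ge\partial_tf+C_1|\nabla_yf|\ge\frac t{T^2}.
$$
In this region $H$ is bounded independently of $k$, so $f=O(t^2/T^2)$. Thus the PŁ constant is $\Omega(1/T^2)$, and the condition number is $O(k^2)$.

*Step 3: retractions onto a sublevel set.* Let $K=\{f\le\ell+1/2\}$, a compact set. Write $\bar\Xi(t,y)=\Xi(t-T-2,y)$. If $(t,y)\in K$ and $t\ge T+1$, then $P-W<\ell$. So $W>0$, and $\bar\Xi(t,y)\in V$ by (14). Hence the form
$$
\alpha=\zeta(t-T-1)\,\bar\Xi^*\vartheta,
$$
taken to be $0$ for $t<T+1$, is smooth in a neighborhood of $K$.

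Since $\vartheta$ is closed, $d\alpha=\zeta'(t-T-1)\,dt\wedge\bar\Xi^*\vartheta$. This vanishes unless $T+1<t<T+2$, and there $\bar\Xi(t,y)=y$. So $|d\alpha|\le2\max\zeta'$ on $K$.

Let $t_1=T+2+k=3T/2$. On the circle $\{t_1\}\times C$ we have $f=9/8+\ell-1$, so the circle lies in $K$. By (13), the integral of $\alpha$ over it has absolute value $2\pi\cdot2^k$. The circle bounds a flat unit disc $\Delta\subset\mathbb R^4$.

Let $\Pi:\mathbb R^4\to K$ be an $L$-Lipschitz map that fixes $K$ pointwise. Stokes' theorem, which holds for Lipschitz maps by mollification, gives
$$
2\pi\cdot2^k=\Big|\int_\Delta\Pi^*d\alpha\Big|\le2\max\zeta'\cdot\pi L^2 .
$$
Therefore
$$
L\ge\frac{2^{k/2}}{\sqrt{\max\zeta'}}. \tag{15}
$$

*Step 4: quasi-convexity gives a retraction.* Let $f$ be geodesically quasi-convex in a metric $g'$ of finite distortion $D$. Then $\operatorname{Hess}'f(v,v)\ge0$ whenever $df(v)=0$. Otherwise $f$ would have a strict interior maximum on a short geodesic tangent to $v$.

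Let $\phi_s$ be the flow of $-\nabla'f/\|\nabla'f\|_{g'}^2$. It lowers $f$ at unit rate, so it maps level sets to level sets. It exists until $f$ reaches $0$, because $f$ is proper and has no other critical point. Define $\Pi(x)=\phi_{f(x)-\ell-1/2}(x)$ outside $K$, and $\Pi(x)=x$ on $K$. This map is locally Lipschitz.

If $v$ is tangent to a level set, then so is $v_s=d\phi_s(v)$, and
$$
\frac d{ds}\|v_s\|_{g'}^2=-\frac{2\operatorname{Hess}'f(v_s,v_s)}{\|\nabla'f\|_{g'}^2}\le0 .
$$
So outside $K$, the map $d\Pi$ does not increase the $g'$-norm on $\ker df$. It also annihilates the $g'$-orthogonal direction $\nabla'f$. Hence $d\Pi$ has $g'$-norm at most $1$ almost everywhere, and $\Pi$ is $D$-Lipschitz in the Euclidean metric.

By (15), $D=\Omega(2^{k/2})$. Take $k$ to be the integer part of a small constant times $\sqrt\kappa$. ∎

**Remark 5.** The same bound applies to changes of variables. Let $\Theta$ be a bi-Lipschitz homeomorphism of $\mathbb R^4$ such that $f\circ\Theta^{-1}$ is convex. Conjugating the projection onto the convex set $\Theta(K)$ by $\Theta$ gives a retraction onto $K$. So (15) yields $\operatorname{Lip}(\Theta)\operatorname{Lip}(\Theta^{-1})\ge e^{c_2\sqrt\kappa}$.

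## 6. Conclusion

For twice differentiable objectives with a unique minimizer, linear convergence of any method with gradient-bounded steps is equivalent to weak-strong-convexity in a conformal metric of distortion $O(\sqrt\kappa)$. With only a Lipschitz gradient, the sole obstruction is the local number $\beta(f)$, and this obstruction does occur. The results also support the choice of weak-strong-convexity in the conjecture: it costs distortion of order $\sqrt\kappa$ in the worst case, while geodesic convexity can cost exponentially more. We do not know whether the exponent $\sqrt\kappa$ in Theorem 14 is the largest possible.

## Appendix A. Two facts from Riemannian geometry

*Conformal changes.* If $\hat g=e^{2\varphi}g$, then $\hat\nabla\psi=e^{-2\varphi}\nabla\psi$ and
$$
\widehat{\operatorname{Hess}}\,\psi=\operatorname{Hess}\psi-d\varphi\otimes d\psi-d\psi\otimes d\varphi+\langle\nabla\varphi,\nabla\psi\rangle g .
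$$
For vectors $u,v$, the eigenvalues of $\langle u,v\rangle I-uv^\top-vu^\top$ are among $\pm|u||v|$ and $\langle u,v\rangle$. Hence
$$
\|\widehat{\operatorname{Hess}}\,\psi\|_{\hat g}\le e^{-2\varphi}\big(\|\operatorname{Hess}\psi\|+\|\nabla\varphi\|\,\|\nabla\psi\|\big). \tag{A.1}
$$

*Smoothing.* The following approximation argument is standard; compare Greene and Wu (1979).

**Lemma 15.** Let $G$ have a locally Lipschitz gradient and be $C^\infty$ near $S$. Suppose that $\|\operatorname{Hess}G\|\le L$ almost everywhere, for a continuous function $L$. For every $\varepsilon>0$ there is a $C^\infty$ function $\tilde G$, equal to $G$ near $S$, with
$$
|\tilde G-G|\le\varepsilon r^2,\qquad\|\nabla\tilde G-\nabla G\|\le\varepsilon r,\qquad\|\operatorname{Hess}\tilde G\|\le L+\varepsilon .
$$

*Proof.* Take a locally finite partition of unity $(\psi_i)_{i\ge0}$ such that $G$ is smooth near the support of $\psi_0$, and every other $\psi_i$ has compact support in a chart disjoint from $S$. Put $G_0=G$. For $i\ge1$, let $G_i$ be a mollification of $G$ in the $i$-th chart. As the mollification radius tends to $0$, $G_i\to G$ in $C^1$ on the support of $\psi_i$.

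In coordinates, $\operatorname{Hess}G$ differs from the matrix of second derivatives by a continuous first-order term. So $\operatorname{Hess}G_i$ differs from the mollification of $\operatorname{Hess}G$ by $o(1)$, uniformly on that support. Since $-Lg\le\operatorname{Hess}G\le Lg$ and $Lg$ is continuous, small radii give $\|\operatorname{Hess}G_i\|\le L+\varepsilon/2$ there.

Let $\tilde G=\sum_i\psi_iG_i$ and $E_i=G_i-G$. Then $\tilde G-G=\sum_i\psi_iE_i$, and
$$
\operatorname{Hess}\tilde G=\sum_i\psi_i\operatorname{Hess}G_i+\sum_i\big(d\psi_i\otimes dE_i+dE_i\otimes d\psi_i+E_i\operatorname{Hess}\psi_i\big).
$$
For $i\ge1$, the function $r$ has a positive minimum on the support of $\psi_i$. So we can choose the $i$-th radius such that $|\psi_iE_i|\le2^{-i}\varepsilon r^2$, $\|\nabla(\psi_iE_i)\|\le2^{-i}\varepsilon r$, and the $i$-th term of the last sum has norm at most $2^{-i-1}\varepsilon$. Summing over $i$ gives the three bounds. By local finiteness, $\tilde G=G$ near $S$. ∎

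## Appendix B. Missing proof from Section 2

*Proof of Proposition 5.* The function $\|\nabla f\|$ is $\gamma$-Lipschitz and vanishes on $S$. This gives the first inequality in (3). Integrating it along almost shortest curves gives the second.

The geodesic $\sigma(t)=\exp_x(-t\nabla f(x))$ satisfies, while it is defined,
$$
f(\sigma(t))\le f(x)-t\Big(1-\frac{\gamma t}2\Big)\|\nabla f(x)\|^2. \tag{B.1}
$$
For $t\le1/\gamma$ it stays in a complete sublevel set, so it is defined on $[0,1/\gamma]$. Taking $t=1/\gamma$ gives the third inequality.

For the fourth, let $m>0$. Along the negative gradient flow,
$$
\frac d{dt}\sqrt{2f}=-\frac{\|\nabla f\|^2}{\sqrt{2f}}\le-\sqrt m\,\|\nabla f\| .
$$
The trajectory from $x$ thus has length at most $\sqrt{2f(x)/m}$. By completeness it exists for all time and converges. Along it $f$ decays exponentially, so the limit lies in $S$. Hence $r(x)\le\sqrt{2f(x)/m}$.

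If $m>0$, then (B.1) shows that gradient descent with step size $1/\gamma$ satisfies $f(x_k)\le(1-1/\kappa)^kf(x_0)$. By (3), it satisfies (2) for both error measures.

Conversely, assume (2), and choose $N$ with $C_0q^N\le1/2$. The numbers $A_k=\max_{j\le k}\|\nabla f(x_j)\|$ satisfy $A_{k+1}\le(1+\gamma B_k)A_k$. Therefore, almost surely,
$$
\operatorname{dist}(x_0,x_N)\le L\|\nabla f(x_0)\|,\qquad L:=\sum_{k<N}B_k\prod_{j<k}(1+\gamma B_j).
$$
If $e=r$, then
$$
\tfrac12r(x_0)\le r(x_0)-\mathbb E\,r(x_N)\le L\|\nabla f(x_0)\|,
$$
and (3) gives $f(x_0)\le2\gamma L^2\|\nabla f(x_0)\|^2$. If $e=f$, integrating along almost shortest curves from $x_0$ to $x_N$ gives
$$
\tfrac12f(x_0)\le f(x_0)-\mathbb E\,f(x_N)\le\Big(L+\frac{\gamma L^2}2\Big)\|\nabla f(x_0)\|^2 .
$$
The constant $L$ does not depend on $x_0$, so $m>0$ in both cases. ∎
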